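\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{A sharp smoothness threshold for infinite-horizon optimal tracking
with unknown drift and delayed measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when an optimal tracking problem with an unknown,
nonparametric drift can be solved at finite total cost. The system is
control-affine and globally Lipschitz, the control effectiveness is known, the
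cost is quadratic, and the state is measured exactly but with a positive delay.
The candidate drifts differ by a bounded amount in a H\"older norm of order
$s\geq1$, and they satisfy a matching condition and a common quadratic bound on
the value function. Planning with any model that fits the recorded data is
shown to yield asymptotic tracking, with no excitation or rank condition. If an
exosystem generates the desired trajectory on an equilibrium-free compact set
of dimension $d>1$, then the cost of learning on $[0,T]$ is $O(1)$,
$O(\log T)$, or $O(T^{1-2s/(d-1)})$, according as $s$ is above, at, or below
$(d-1)/2$. The uncertainty may have any size if the control effectiveness is
constant or the inputs are bounded; otherwise it is required to be small. For
unconstrained inputs, a H\"older ball of matched uncertainties, and
quasi-periodic trajectories with $d$ badly approximable frequencies, no
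controller can improve the threshold or the exponent, even by probing: finite
cost can be guaranteed if and only if $s>(d-1)/2$.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL)-based methods for infinite-horizon tracking
commonly penalize the tracking error together with the deviation of the input
from the steady-state input that keeps the system on the desired trajectory
(cf.~\cite{KDBD,KAWD}). When the drift is unknown, so is the steady-state
input. The total cost is then finite only if that input is learned exactly in
the limit, and quickly enough for the error to be square integrable.

Kamalapurkar, Andrews, Walters, and Dixon \cite{KAWD} estimate the steady-state
input with a neural network trained on a finite history stack, and use the same
model to extrapolate the Bellman error. Under two rank conditions, one of which
they note cannot in general be checked in advance, they establish ultimate
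boundedness. Related excitation conditions appear in later results such as
\cite{KRD,MNBK}. Ultimate boundedness does not imply that the cost being
minimized is finite. Two questions therefore remain: whether a learning
controller can attain a finite and nearly optimal cost when the drift has no
exact finite parameterization, and how much excitation this requires.

Several lines of work bear on these questions. Certainty-equivalence designs
for parameterized systems are analyzed in results such as
\cite{KK,BTS1,Kohler}. For matched nonparametric uncertainty and undelayed
measurements, quadratic performance bounds are obtained in \cite{FSR}, and
asymptotic tracking is obtained in \cite{BTS2} for drifts in a reproducing
kernel Hilbert space, given a Lyapunov function for the nominal error system.
The use of arbitrary large model classes, pruned by consistency with the data,
is developed in \cite{HLDY}, where the number of violations of a robustly
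achievable objective is bounded in discrete time. Nearest-neighbor control and
the limits of stabilization for Lipschitz classes are studied in
\cite{XieGuo,XueGuo}. Obstructions to robust exact regulation by smooth
finite-dimensional controllers are given in \cite{BAM}. These results do not
identify the boundary between finite and infinite tracking cost.

The closest quantitative results concern prediction. In \cite{DMM}, noise-free
online regression of Lipschitz functions on a $d$-dimensional cube is shown to
have finite total $q$th-power loss exactly when $q>d$. The errors of consistent
predictors can be counted using the eluder dimension \cite{RVR}, which is
estimated for smooth classes in \cite{GL,MMPR}. Tracking adds two technical
challenges. First, a prediction error moves the state to a place where the
model may be wrong again, so an upper bound must close a feedback loop whose
gain need not be small. Second, the controller decides where data are
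collected, so a lower bound must account for every probing strategy.

In this paper, the state is assumed to be available after a delay $\tau>0$.
Some such restriction is needed for the problem to involve learning: without
it, the current value of the drift could be read from the immediate past and,
in a fully actuated system, cancelled. The upper bounds hold however long the
delay is, and the impossibility result holds however short it is.

The contributions, under the assumptions of Section~\ref{sec:problem}, are as
follows. 1)~An extrapolation inequality that holds along every state trajectory
is established, and it takes the place of excitation and rank conditions
(Theorem~\ref{thm:extra}). 2)~A certainty-equivalence controller is shown to
achieve asymptotic tracking, with a cost bounded by a multiple of the optimal
cost arbitrarily close to one, plus an explicit cost of learning
(Theorem~\ref{thm:upper}). This result is global and allows uncertainty of any
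size when the control effectiveness is constant or the inputs are bounded. In
other cases it holds for bounded initial errors and small uncertainty.
3)~For unconstrained inputs and a H\"older ball of matched uncertainties, lower
bounds are established for all delayed controllers (Theorem~\ref{thm:lower}).
They show that $s>(d-1)/2$ is the exact condition for finite cost along badly
approximable quasi-periodic trajectories (Theorem~\ref{thm:sharp}). For
example, an unknown Lipschitz drift can be handled at finite cost along such a
trajectory with two frequencies, but not with three.

\section{Problem formulation}\label{sec:problem}

Consider the system $\dot x=f(x)+g(x)u$, with $x\in\R^n$ and
$u\in U\subseteq\R^m$. The function $g$ is known, and $f$ is an unknown member
of a known set $\F$. The desired trajectory $x_d$ is known, bounded, and
continuously differentiable with a bounded derivative. The tracking error is
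$e\triangleq x-x_d$.

Fix $s\geq1$ and let $\ell\triangleq\lceil s\rceil-1$. For a function $\phi$ on
$\R^n$, let $\|\phi\|_s$ be the maximum, over all components, of the supremum
norms of the partial derivatives of order at most $\ell$ and the
$(s-\ell)$-H\"older constants of those of order $\ell$. The case $s=1$
corresponds to bounded Lipschitz functions.

\begin{assumption}\label{a:reg}
The function $g$ is bounded and globally Lipschitz, it has full column rank,
and $g^+\triangleq(g^Tg)^{-1}g^T$ is bounded. The members of $\F$ have a common
global Lipschitz constant, and $\|f-f'\|_s\leq\varepsilon<\infty$ for all
$f,f'\in\F$.
\end{assumption}

\begin{assumption}\label{a:match}
For each $f\in\F$, the steady-state input
$u_f\triangleq g^+(x_d)(\dot x_d-f(x_d))$ takes values in $U$ and satisfies
$\dot x_d=f(x_d)+g(x_d)u_f$.
\end{assumption}

With $\mu\triangleq u-u_f$, the cost is%
\footnote{Constant positive definite weights are reduced to this form by linear
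changes of coordinates. The symbols $C$ and $c$ denote positive constants that
may change from line to line. They may depend on the problem data and the
design parameters, but not on $T$, $f$, or the initial state, and they are
uniform for $\varepsilon$ in a bounded interval. Euclidean norms and lengths of
intervals are denoted by $|\cdot|$, and $B(y,r)$ is a closed ball.}
\[
J_T\triangleq\int_0^T\big(|e|^2+|\mu|^2\big)\,dt,\qquad T\leq\infty.
\]
Let $V_f(e,t)$ be the infimum of the cost on $[t,\infty)$, starting from the
error $e$, when $f$ is known.

\begin{assumption}\label{a:value}
There is a constant $\gamma$ such that $V_f(e,t)\leq\gamma|e|^2$ for all
$f\in\F$, $e\in\R^n$, and $t\geq0$.
\end{assumption}

A \emph{controller with delay $\tau$} assigns to each continuous state path a
locally square integrable input with values in $U$, in such a way that $u$ on
$[0,t]$ depends only on $x$ on $[0,\max\{t-\tau,0\}]$. Integration in steps of
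length $\tau$ yields a unique closed-loop trajectory. Since
$\dot e=f(x)-f(x_d)+(g(x)-g(x_d))u_f+g(x)\mu$ and the inputs $u_f$ are
uniformly bounded, every trajectory satisfies
\begin{equation}\label{eq:edot}
|\dot e|\leq C(|e|+|\mu|).
\end{equation}

\begin{rem}\label{rem:class}
Assumption~\ref{a:match} is the matching condition of \cite{KDBD,KAWD}. It
constrains $f$ only on the desired trajectory, so the uncertainty may be
unmatched elsewhere. The global Lipschitz condition, the quadratic state
penalty, and Assumption~\ref{a:value} are not imposed in \cite{KAWD}. On the
other hand, $V_f$ need not be differentiable here, and no stabilizing policy
for the true system is assumed to be known.

For an example, let $U=\R^m$ and $\|g\|_s<\infty$, let a single drift $\bar f$
satisfy Assumptions~\ref{a:reg}--\ref{a:value}, and define
\begin{equation}\label{eq:class}
\F_\varepsilon\triangleq\{\bar f+g\phi\mid\phi:\R^n\to\R^m,\
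\|\phi\|_s\leq\varepsilon\}.
\end{equation}
A trajectory of $\bar f$ under $u$ is a trajectory of $\bar f+g\phi$ under
$u-\phi(x)$, and this substitution changes $\mu$ by at most $C\varepsilon|e|$.
Hence, for every $\varepsilon$, the class $\F_\varepsilon$ satisfies
Assumptions~\ref{a:reg}--\ref{a:value}, with $C\varepsilon$ in place of
$\varepsilon$.
\end{rem}

\section{Dimension of the desired trajectory}

For a set $Q\subset\R^n$, let
$\Theta(Q)\triangleq\sup_{t\geq0}\meas\{r\in[t,t+1]\mid x_d(r)\in Q\}$. The
following assumption defines the exponent that governs the cost of learning.

\begin{assumption}\label{a:dim}
There is a constant $\kappa>0$ such that, for every $\delta\in(0,1]$, the image
of $x_d$ has a finite cover $\mathcal Q_\delta$ by balls of radius $\delta$
with $\sum_{Q\in\mathcal Q_\delta}\Theta(Q)\leq C\delta^{-\kappa}$.
\end{assumption}

Since $\Theta\leq1$, Assumption~\ref{a:dim} always holds with $\kappa=n$. For
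trajectories of an exosystem, the direction of motion does not contribute to
the exponent.

\begin{lem}\label{lem:dim}
Let $\dot x_d=h_d(x_d)$, where $h_d$ is locally Lipschitz, and let $x_d$ remain
in a compact set $\mathcal X$ that can be covered by $C\delta^{-d}$ balls of
radius $\delta$ for every $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $d>1$ and $h_d$ has no zero in $\mathcal X$, then
Assumption~\ref{a:dim} holds with $\kappa=d-1$.
\item[(b)] If $n=3$, $0<d\leq3$, and $h_d$ is continuously differentiable with
an invertible Jacobian at each zero in $\mathcal X$, then it holds with
$\kappa=2d/3$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
If $L$ is a Lipschitz constant of $h_d$ on $\mathcal X$, then
$|\dot x_d(t)-\dot x_d(r)|\leq(e^{L(t-r)}-1)|\dot x_d(r)|\leq|\dot x_d(r)|/2$
for $0\leq t-r\leq1/(4L)$. During such a window, the trajectory advances in the
direction of $\dot x_d(r)$ with speed at least $|\dot x_d(r)|/2$. Therefore,
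$\Theta(Q)\leq C\delta/\min_{Q\cap\mathcal X}|h_d|$ for a ball $Q$ of radius
$\delta$, which proves (a).

For (b), use the balls circumscribed about the cubes of a grid that meet
$\mathcal X$. There are at most $C\delta^{-d}$ of them. The zeros in
$\mathcal X$ are finite in number, and $|h_d|\geq c\min\{r,1\}$ at points of
$\mathcal X$ at distance $r$ from them. The balls within $4\delta$ of the zeros
contribute $O(1)$, and those at distance between $r$ and $2r$, where
$r\geq4\delta$, contribute at most $C(r/\delta)^3(\delta/r)$. Summing over
dyadic $r\leq r_0\triangleq\delta^{1-d/3}$ gives $C(r_0/\delta)^2$. The
remaining balls contribute at most $C\delta^{1-d}/r_0$. Both quantities equal
$C\delta^{-2d/3}$.
\end{IEEEproof}

\section{Extrapolation of recorded data}

A rank condition ensures that a model which fits the recorded data is accurate
throughout the operating domain. In this section, such a model is shown to be
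accurate where the state goes next, with no condition on the data. The argument
follows convex sets of Taylor polynomials, a device familiar from Whitney
extension theory \cite{Fefferman}, and counts how often their volumes can be
halved. The following lemma locates a scale at which a loss of volume is
visible.

\begin{lem}\label{lem:convex}
Let $K'\subseteq K$ be origin-symmetric convex bodies in a $q$-dimensional
Euclidean space.
\begin{enumerate}
\item[(a)] If a nonzero linear functional $\Lambda$ satisfies
$\max_K\Lambda\geq M\max_{K'}\Lambda$, then $\vol K\geq(M/q)\vol K'$.
\item[(b)] If $\vol K\geq(qA)^q\vol K'$, then there are a unit vector $p$ and a
number $G>0$ such that $AGp\in K$ and $\langle p,\cdot\rangle\leq G$ on $K'$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The theorems of Brunn and John used here can be found in \cite{Ball}. For (a),
normalize $\Lambda$ and let $S$ be the $(q-1)$-dimensional volume of
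$K'\cap\ker\Lambda$. Among parallel sections of a symmetric convex body, the
central one is largest, so $\vol K'\leq2S\max_{K'}\Lambda$. The body $K$
contains a double cone over this section with volume $2S\max_K\Lambda/q$.

For (b), John's theorem gives centered ellipsoids with
$E\subseteq K\subseteq\sqrt qE$ and $E'/\sqrt q\subseteq K'\subseteq E'$. Then
$\vol E\geq A^q\vol E'$. If the semiaxes are listed in decreasing order, it
follows that $a_i\geq Aa_i'$ for some $i$. The span of the first $i$ axes of
$E$ and the span of the last $q-i+1$ axes of $E'$ share a unit vector $p$. This
vector and $G=a_i'$ have the stated properties.
\end{IEEEproof}

\begin{thm}\label{thm:extra}
Let Assumption~\ref{a:dim} hold, and let $h>0$ and $\eta\in(0,1]$. For every
curve $x:[0,\infty)\to\R^n$, there is a measurable function
$z:[0,\infty)\to[0,1]$ such that
\begin{equation}\label{eq:weak}
\meas\{t\geq0\mid z(t)>\lambda\}\leq C_{\eta,h}\lambda^{-\kappa/s},
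\qquad\lambda>0,
\end{equation}
and such that, for all $t\geq0$ and all scalar $\phi$ with $\|\phi\|_s\leq1$,
\begin{equation}\label{eq:extra}
|\phi(x(t))|\leq C\sup_{0\leq r\leq t-h}|\phi(x(r))|+\eta|e(t)|+z(t).
\end{equation}
The supremum over the empty set is zero. The constant $C$ depends only on $n$
and $s$, and $C_{\eta,h}$ does not depend on the curve $x$.
\end{thm}

\begin{IEEEproof}
Let $\mathcal P$ be the space of polynomials on $\R^n$ of degree at most
$\ell$, and let $q\triangleq\dim\mathcal P$. Let $P_y\phi\in\mathcal P$ denote
the Taylor polynomial of $\phi$ at $y$. Let $\|p\|_{y,D}$ denote the root mean
square of $p$ over $B(y,D)$, and let $\mathbb B_{y,D}\subset\mathcal P$ be the
unit ball of this Euclidean norm. By Taylor's theorem and equivalence of norms,
there is $C_1=C_1(n,s)$ such that
\begin{equation}\label{eq:taylor}
|\phi(y')-P_y\phi(y')|\leq C_1|y'-y|^s,\qquad
\sup_{B(y,aD)}|p|\leq C_1a^\ell\|p\|_{y,D},
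\end{equation}
for $\|\phi\|_s\leq1$ and $a\geq1$. Define
\[
C_2\triangleq C_1(2^s+1),\quad A\triangleq1+C_2+2q(1+2C_2),\quad
c_0\triangleq\big[q(1+C_1)(qA)^q\big]^{-1}.
\]

Fix $\lambda\in\{\frac12,\frac14,\ldots\}$, and let
$\beta\triangleq c_0\lambda$ and $\delta\triangleq\beta^{1/s}$. For $t\in\R$,
define
\[
\V(t)\triangleq\{\phi\mid\|\phi\|_s\leq1,\
|\phi(x(r))|\leq\beta\text{ for all }0\leq r\leq t\}.
\]
These sets are convex and symmetric, and they decrease with $t$. Their images
under $P_y$ are compact by the Arzel\`a--Ascoli theorem. Let $E_\lambda$ be the
set of times $t\geq0$ such that $|e(t)|\leq2\lambda/\eta$ and
$|\phi(x(t))|>\lambda$ for some $\phi\in\V(t-h)$. The main task is to bound the
outer measure of $E_\lambda$.

\emph{Step 1: assignment of a scale.}
Let $t\in E_\lambda$ and $\xi\triangleq x(t)$. Equip $\mathcal P$ with
$\|\cdot\|_{\xi,\delta}$, and set
\[
K\triangleq P_\xi\V(t-h)+\beta\mathbb B_{\xi,\delta},\qquad
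K'\triangleq P_\xi\V(t)+\beta\mathbb B_{\xi,\delta}.
\]
Evaluation at $\xi$ exceeds $\lambda$ somewhere on $K$ and is at most
$(1+C_1)\beta$ on $K'$. By Lemma~\ref{lem:convex} and the choice of $c_0$,
there are a unit vector $p$, a number $G$, and $\phi_t\in\V(t-h)$ such that
\begin{equation}\label{eq:visible}
\|P_\xi\phi_t-AGp\|_{\xi,\delta}\leq\beta,\qquad
\langle p,\cdot\rangle\leq G\text{ on }K'.
\end{equation}
Since $\beta p\in K'$, it follows that $G\geq\beta$. By (\ref{eq:taylor}),
$AG\leq2+C_1\leq A$, so $G\leq1$. Hence, there is an integer $j\geq0$ for which
$D\triangleq2^j\delta$ satisfies $D^s\leq G<(2D)^s$ and $D\leq1$.

\emph{Step 2: assignment of a location.}
Select $Q\in\mathcal Q_D$ containing $x_d(t)$. Since
$\lambda=\delta^s/c_0\leq D/c_0$, the point $\xi$ lies in the ball concentric
with $Q$ of radius $(1+2/(c_0\eta))D$. Cover this ball, independently of $t$,
by at most $C_\eta$ balls $B(y,D)$, and select one that contains $\xi$. The
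triple $(j,Q,y)$ is called the label of $t$. By (\ref{eq:taylor}),
\begin{equation}\label{eq:transfer}
\|P_y\phi-P_\xi\phi\|_{\xi,\delta}\leq C_2G,\qquad
\|\cdot\|_{\xi,\delta}\leq C_2\|\cdot\|_{y,D},\qquad
\|\cdot\|_{y,D}\leq C_22^{j\ell}\|\cdot\|_{\xi,\delta},
\end{equation}
where $\|\phi\|_s\leq1$ and the norm inequalities hold on $\mathcal P$.

\emph{Step 3: loss of volume.}
With $R_j\triangleq C_2(A+1+C_2)2^{j\ell+s}$, define the decreasing family of
convex bodies
\[
\Omega(r)\triangleq\big(P_y\V(r)\cap R_jD^s\mathbb B_{y,D}\big)
+D^s\mathbb B_{y,D}.
\]
This family depends on $t$ only through its label. By (\ref{eq:visible}) and
(\ref{eq:transfer}), $\|P_y\phi_t-AGp\|_{\xi,\delta}\leq(1+C_2)G$. Therefore,
$P_y\phi_t\in\Omega(t-h)$ and
\[
\langle p,P_y\phi_t\rangle\geq(A-1-C_2)G=2q(1+2C_2)G.
\]
The same inequalities give $\langle p,\cdot\rangle\leq(1+2C_2)G$ on
$\Omega(t)$. Lemma~\ref{lem:convex}(a) then yields
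$\vol\Omega(t-h)\geq2\vol\Omega(t)$.

\emph{Step 4: counting.}
Every $\Omega(r)$ lies between $D^s\mathbb B_{y,D}$ and
$(1+R_j)D^s\mathbb B_{y,D}$. Thus, a set of times that share a label and are at
least $h$ apart has at most $q\log_2(1+R_j)\leq C(1+j)$ elements. By taking a
maximal such set, all times with that label are covered by $C(1+j)$ intervals of
length $2h$. At each of these times, $x_d\in Q$. Hence, the outer measure of
$E_\lambda$ is at most
\[
C_{\eta,h}\sum_{j:\,2^j\delta\leq1}(1+j)\sum_{Q\in\mathcal Q_{2^j\delta}}\Theta(Q)
\leq C_{\eta,h}\sum_{j\geq0}(1+j)(2^j\delta)^{-\kappa}
\leq C_{\eta,h}\lambda^{-\kappa/s}.
\]

Enlarge each $E_\lambda$ to a measurable set of the same outer measure, and let
$z\triangleq\sup_\lambda2\lambda\mathbf 1_{E_\lambda}$. Summing a geometric
series gives (\ref{eq:weak}). To verify (\ref{eq:extra}) when
$\phi(x(t))\neq0$, select $\lambda$ with $\lambda<|\phi(x(t))|\leq2\lambda$.
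Either $\phi\notin\V(t-h)$, or $|e(t)|>2\lambda/\eta$, or $t\in E_\lambda$. In
these three cases, respectively, the first term of (\ref{eq:extra}) with
$C=2/c_0$, the second term, or the third term is at least $2\lambda$.
\end{IEEEproof}

For $T\geq2$, define
\[
\psi(T)\triangleq
\begin{cases}
1,&2s>\kappa,\\
\log T,&2s=\kappa,\\
T^{1-2s/\kappa},&2s<\kappa.
\end{cases}
\]
The bound in (\ref{eq:weak}) implies that
\begin{equation}\label{eq:z}
\int_0^Tz^2dt\leq\int_0^12\lambda\min\{T,C_{\eta,h}\lambda^{-\kappa/s}\}\,d\lambda
\leq C_{\eta,h}\psi(T),\qquad\lim_{t\to\infty}\int_t^{t+1}z^2dr=0.
\end{equation}
The coefficient $\eta$ can be made arbitrarily small without changing the rate
$\psi$. This fact is what allows large uncertainty in the subsequent analysis.

\section{Control design}

Fix an update period $H\geq\max\{2\tau,1\}$ and tolerances $\nu_k\geq0$, with
$\nu_0=0$. Let $t_k\triangleq kH$ and $t_k^-\triangleq\max\{t_k-\tau,0\}$. At
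time $t_k$, the controller performs the following steps.
\begin{enumerate}
\item \emph{Identification.} Select any $\hat f_k\in\F$ such that
$|\dot x-g(x)u-\hat f_k(x)|\leq\nu_k$ almost everywhere on $[0,t_k^-]$. The true
drift qualifies, so a selection exists. The model $\hat f_0$ is arbitrary.
\item \emph{Prediction.} Integrate $\dot\xi_k=\hat f_k(\xi_k)+g(\xi_k)u$ from
$\xi_k(t_k^-)=x(t_k^-)$ up to time $t_k$, using the input already applied.
\item \emph{Planning.} Continue $\xi_k$ on $[t_k,\infty)$ using any input whose
cost for the model $\hat f_k$ is at most
$(1+1/H)V_{\hat f_k}(\xi_k(t_k)-x_d(t_k),t_k)$. Apply this input on
$[t_k,t_{k+1})$.
\end{enumerate}
This controller has delay $\tau$. It contains no probing signal and does not
use $\kappa$. The planned trajectories contract, by an argument that is
standard in predictive control (cf.~\cite{GMTT}).

\begin{lem}\label{lem:contract}
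Under Assumptions~\ref{a:reg}--\ref{a:value}, there are constants $c_1$ and
$c_2$, independent of $H$, such that the following holds for all $f\in\F$.
Along any trajectory, $|e(t)|^2$ is at most $c_1$ times the cost on
$[t,\infty)$. If that cost is at most $(1+1/H)V_f(e(t),t)$, then
$|e(t+H)|\leq\vartheta|e(t)|$, where $\vartheta\triangleq\sqrt{c_2/H}$.
\end{lem}

\begin{IEEEproof}
By (\ref{eq:edot}), $\frac{d}{dt}|e|^2\geq-c_1(|e|^2+|\mu|^2)$. A finite cost
implies $\liminf|e|=0$, and integration gives the first claim. In the second
claim, the cost is at most $2\gamma|e(t)|^2$, so
$|e(r)|^2\leq2\gamma|e(t)|^2/H$ for some $r\in[t,t+H]$. By dynamic programming,
the cost on $[r,\infty)$ is at most
$V_f(e(r),r)+V_f(e(t),t)/H\leq(2\gamma^2+\gamma)|e(t)|^2/H$. The first claim,
applied at $t+H$, gives the result with $c_2=c_1(2\gamma^2+\gamma)$.
\end{IEEEproof}

\section{Stability and cost analysis}

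\begin{thm}\label{thm:upper}
Let Assumptions~\ref{a:reg}--\ref{a:dim} hold, let
$H\geq\max\{2\tau,1,4c_2\}$, and suppose that $g$ is constant or $U$ is
bounded. Then, for every $f\in\F$, every initial state, and every selection of
models and plans, the state is bounded,
$\limsup_{t\to\infty}|e(t)|\leq C\limsup_{k\to\infty}\nu_k$, and, for $T\geq2$,
\begin{equation}\label{eq:main}
\sqrt{J_T}\leq\Big(1+\frac{C_0}{\sqrt H}\Big)\sqrt{V_f(e(0),0)}
+C\varepsilon\Big(|e(0)|+\sqrt{\psi(T)}\Big)
+C\Big(\sum_{kH\leq T}\nu_k^2\Big)^{1/2},
\end{equation}
where $C_0$ is independent of $H$. For general $g$ and $U$, and any
$\varrho>0$, the same conclusions hold for $|e(0)|\leq\varrho$, provided
$\varepsilon$ is sufficiently small in terms of $\varrho$, $H$, and the problem
data. In that case, $C$ also depends on $\varrho$.
\end{thm}

\begin{IEEEproof}
Define
\[
\hat e_k\triangleq|\xi_k(t_k)-x_d(t_k)|,\qquad
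\bar e_k\triangleq\max_{[t_k,t_{k+1}]}|e|,\qquad
\alpha_k\triangleq\big\|(f-\hat f_k)(x(\cdot))\big\|_{L^2(t_k^-,t_{k+1})},
\]
and $\bar e_{-1}\triangleq0$. Then $\hat e_0=|e(0)|$ and
$\alpha_k\leq C\varepsilon$. If $g$ is constant or $U$ is bounded, the vector
fields $\hat f_k+gu$ have a Lipschitz constant that is independent of $k$ and
$u$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
|x-\xi_k|\leq C\alpha_k\quad\text{on }[t_k^-,t_{k+1}].
\end{equation}
Using (\ref{eq:gron}) and Lemma~\ref{lem:contract}, where
$\vartheta\leq1/2$,
\begin{equation}\label{eq:rec}
\hat e_{k+1}\leq\vartheta\hat e_k+C(\alpha_k+\alpha_{k+1}),\qquad
\bar e_k\leq C(\hat e_k+\alpha_k)
\leq C\Big(2^{-k}\hat e_0+\sum_{i=0}^k2^{i-k}\alpha_i\Big).
\end{equation}

\emph{Small-gain argument.}
Apply Theorem~\ref{thm:extra} to the closed-loop trajectory, with $h=2H$ and
with $\phi$ equal to each component of $(f-\hat f_k)/\varepsilon$. For
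$t\leq t_{k+1}$, the inequality $t-h\leq t_k-\tau$ holds, so the supremum in
(\ref{eq:extra}) is at most $\nu_k/\varepsilon$. Hence,
\[
\alpha_k\leq C\varepsilon\eta(\bar e_{k-1}+\bar e_k)+Cb_k,\qquad
b_k\triangleq\nu_k+\varepsilon\|z\|_{L^2(t_k^-,t_{k+1})},
\]
where $C$ is independent of $\eta$. Substituting (\ref{eq:rec}) and fixing
$\eta$ small enough yields
\begin{equation}\label{eq:gain}
\alpha_k\leq\frac14\sum_{i=0}^k2^{i-k}\alpha_i
+C\big(2^{-k}\varepsilon\hat e_0+b_k\big).
\end{equation}
The convolution kernel in (\ref{eq:gain}) has sum $1/2$. Since $\alpha_k$ is
bounded, (\ref{eq:z}) and (\ref{eq:gain}) give
$\limsup\alpha_k\leq C\limsup\nu_k$. Boundedness of the state and the ultimate
bound follow from (\ref{eq:rec}).

Let $N\triangleq\lfloor T/H\rfloor$, and let $\|\cdot\|_N$ denote the Euclidean
norm over the indices $0,\ldots,N$. Young's convolution inequality,
(\ref{eq:z}), (\ref{eq:rec}), and (\ref{eq:gain}) give
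\begin{gather}
\|\alpha\|_N\leq C\big(\varepsilon\hat e_0+\varepsilon\sqrt{\psi(T)}
+\|\nu\|_N\big),\label{eq:alpha}\\
\|\bar e\|_N\leq C(\hat e_0+\|\alpha\|_N),\qquad
\Big(\sum_{k=1}^N\hat e_k^2\Big)^{1/2}\leq2\vartheta\hat e_0+C\|\alpha\|_N.
\label{eq:ebounds}
\end{gather}

\emph{Cost.}
On $[t_k,t_{k+1})$, compare the actual signal $(e,u-u_f)$ with the planned
signal $(\xi_k-x_d,u-u_{\hat f_k})$. The first components are related by
(\ref{eq:gron}). The second components differ by
\[
|g^+(x_d)(f-\hat f_k)(x_d)|\leq C\big(|(f-\hat f_k)(x)|+\varepsilon|e|\big).
\]
The distance between the two signals in $L^2(0,t_{N+1})$ is therefore at most
$C(\|\alpha\|_N+\varepsilon\hat e_0)$. The cost of the $k$th plan is at most
$2\gamma\hat e_k^2$. Using this for $k\geq1$, along with (\ref{eq:ebounds}),
\begin{equation}\label{eq:J}
\sqrt{J_T}\leq\sqrt{(1+1/H)V_{\hat f_0}(e(0),0)}
+2\sqrt{2\gamma}\,\vartheta\hat e_0+C(\|\alpha\|_N+\varepsilon\hat e_0).
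\end{equation}
To bound $V_{\hat f_0}$, take an input that is optimal for $f$ within the
factor $1+1/H$, and apply it to the model $\hat f_0$ on $[0,H]$. The states
differ by at most $C\varepsilon$, and so do the steady-state inputs. The
tracking error of the model at time $H$ is thus at most
$\vartheta\hat e_0+C\varepsilon$. Assumption~\ref{a:value}, applied at time
$H$, gives
\[
\sqrt{V_{\hat f_0}(e(0),0)}\leq\sqrt{(1+1/H)V_f(e(0),0)}
+\sqrt\gamma\,\vartheta\hat e_0+C\varepsilon.
\]
Substituting this bound and (\ref{eq:alpha}) into (\ref{eq:J}), and using
$\vartheta^2\hat e_0^2\leq c_1c_2V_f(e(0),0)/H$, proves (\ref{eq:main}).

\emph{General $g$ and $U$.}
The restriction on $g$ or $U$ was used only in Gr\"onwall's inequality, where a
bound on $\int|u|\,dt$ is sufficient. The plans satisfy
$\int_{t_k}^{t_{k+1}}|u|\,dt\leq C(1+\hat e_k)$, and the comparison input on
$[0,H]$ satisfies the same bound with $k=0$. Suppose that
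$\hat e_i\leq\varrho+1$ for $i\leq k$. Then the Gr\"onwall constants on
$[t_k^-,t_{k+1}]$ and $[t_{k+1}^-,t_{k+1}]$ are bounded independently of $k$.
Since all model errors are at most $C\varepsilon$ pointwise,
$\hat e_{k+1}\leq\hat e_k/2+C_\varrho\varepsilon\leq\varrho+1$ for small
$\varepsilon$. By induction, the bound holds for all $k$, and the preceding
argument applies.
\end{IEEEproof}

\begin{rem}
If $\nu_k\to0$, then tracking is asymptotic for every $s\geq1$ and every
$\kappa$. If $\sum\nu_k^2<\infty$ and $2s>\kappa$, then the total cost is
finite. If the state derivative is only available with an error of at most
$\bar d$, as in \cite{KAWD}, then fitting it to within $\bar d$ corresponds to
$\nu_k=2\bar d$, and the tracking error is ultimately bounded by $C\bar d$.
\end{rem}

\begin{rem}
Chaotic trajectories are covered. The upper box dimension of a compact
invariant set of a continuously differentiable map is at most its maximal local
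Lyapunov dimension \cite{Hunt}. The Lorenz flow contracts volume, so its global
attractor satisfies the covering hypothesis of Lemma~\ref{lem:dim} with some
$d<3$. At the classical parameters its equilibria are nondegenerate, and
Lemma~\ref{lem:dim}(b) gives $\kappa<2$. Thus, in the setting of
Theorem~\ref{thm:upper}, every trajectory on the Lorenz attractor can be
tracked at finite cost even if the drift is only Lipschitz.
\end{rem}

\section{Lower bounds}

For the remainder of the paper, let $U=\R^m$, let $\F=\F_\varepsilon$ be the
class in (\ref{eq:class}), and let $e(0)=0$. A controller that knows $f$ then
has zero cost, so the minimax cost of learning is
\[
\mathcal R_T\triangleq\inf_{\text{controllers with delay }\tau}\
\sup_{f\in\F_\varepsilon}J_T.
\]
The lower bounds do not use the condition $\|g\|_s<\infty$.

\begin{assumption}\label{a:speed}
There are constants $0<v\leq1\leq\bar v$ such that $|\dot x_d|\leq\bar v$, and
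$|x_d(t)-x_d(t')|\geq v|t-t'|$ whenever $|t-t'|\leq\tau$.
\end{assumption}

In the setting of Lemma~\ref{lem:dim}(a), this assumption holds for small
$\tau$, and decreasing $\tau$ can only decrease $\mathcal R_T$. The distance of
the desired trajectory from its own past is measured by the
$2\bar v$-Lipschitz function
\[
\rho(t)\triangleq\min\Big\{1,\min_{0\leq r\leq t-\tau}|x_d(t)-x_d(r)|\Big\},
\qquad t\geq\tau.
\]
An interval $I=\tau+[i2^{-j},(i+1)2^{-j})$, with integers $i,j\geq0$, is called
dyadic. It is called \emph{admissible} if $\rho\geq|I|$ on $I$. For such an
interval, let $y_I$ be the value of $x_d$ at its left endpoint, let
$r_I\triangleq v|I|/4$, and let $B_I\triangleq B(y_I,r_I)$. Let $I'$ be the
initial part of $I$ of length $r_I/(4\bar v)$, so that $|x_d-y_I|\leq r_I/4$ on
$I'$. Distinct admissible intervals $I_1$ and $I_2$ of equal length satisfy
\begin{equation}\label{eq:sep}
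|y_{I_1}-y_{I_2}|\geq4r_{I_1}.
\end{equation}
This follows from Assumption~\ref{a:speed} if their left endpoints are within
$\tau$ of each other, and from admissibility otherwise.

As in Assouad's method \cite{Tsybakov}, an independent sign is hidden in each
ball $B_I$. The following lemma shows that a controller must pay either for
guessing the sign or for visiting the ball in advance.

\begin{lem}\label{lem:flip}
Let Assumption~\ref{a:speed} hold. Let $\mathcal I$ be a family of disjoint
admissible intervals, and let $\sigma=(\sigma_I)_{I\in\mathcal I}$ be
independent uniform signs. Let $\phi_\sigma$ be scalar functions with
$\|\phi_\sigma\|_s\leq1$ that depend continuously on $\sigma$ in the supremum
norm. Suppose that, for each $I$, there are a number $a_I\in(0,|I|]$ and an
event $\mathcal A_I$ such that reversing $\sigma_I$
\begin{enumerate}
\item[(i)] leaves $\phi_\sigma$ unchanged outside $B_I$, and
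\item[(ii)] changes $\phi_\sigma(x_d(t))$ by at least $a_I$ for all $t\in I'$,
whenever $\sigma\in\mathcal A_I$.
\end{enumerate}
Let $\mathcal I_0\subseteq\mathcal I$ be a finite family of intervals in
$[0,T]$ whose events depend only on the signs in $\mathcal I_0$, and suppose
that
\[
\sum_{I\in\mathcal I_0}a_I^2|I|\Pr(\mathcal A_I)\geq\frac W2,\qquad
W\triangleq\sum_{I\in\mathcal I_0}a_I^2|I|.
\]
Then $\mathcal R_T\geq c\varepsilon^2W$. If $W$ is unbounded over such families
and horizons, then every Borel measurable controller with delay $\tau$ has
$J_\infty=\infty$ for some $f\in\F_\varepsilon$.
\end{lem}

\begin{IEEEproof}
Fix a controller and let $f=\bar f+\varepsilon g\mathbf b\phi_\sigma$, where
$\mathbf b$ is the first coordinate vector of $\R^m$. Then
$u_f=u_{\bar f}-\varepsilon\mathbf b\phi_\sigma(x_d)$. Call $I$ \emph{visited}
if $x(t')\in B_I$ for some $t'\leq\sup I'-\tau$.

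\emph{Cost of guessing.}
Suppose that $\sigma\in\mathcal A_I$ and that $I$ is not visited. By (i) and
uniqueness of the closed-loop trajectory, reversing $\sigma_I$ does not change
$x$ on $[0,\sup I'-\tau]$. Hence, it does not change $u$ on $I'$. By (ii) and
the triangle inequality, at least one of the two sign vectors satisfies
\begin{equation}\label{eq:guess}
\int_{I'}|\mu|^2dt\geq\varepsilon^2a_I^2|I'|/4.
\end{equation}

\emph{Cost of visiting.}
Introduce the clock $\theta(t)\triangleq\int_0^t(1+|e|+|\mu|)\,dr$. By
(\ref{eq:edot}), both $x$ and $e$ are Lipschitz with respect to this clock,
with a constant $C_3$. At a visiting time $t'$, admissibility gives
\[
|e(t')|\geq\rho(\sup I')-r_I/4-r_I\geq2r_I.
\]
Since $e(0)=0$, there is a time interval that ends at $t'$ and has clock length
$r_I/(2C_3)$. On this interval, $|e|\geq r_I$ and $|x-y_I|<2r_I$. By
(\ref{eq:sep}), the time intervals obtained from different $I$ with the same
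radius are disjoint. If $n_r$ is the number of visited $I\in\mathcal I_0$ with
$r_I=r$, it follows that
$n_rr\leq2C_3\int_0^T\mathbf 1_{\{|e|\geq r\}}d\theta$. The radii belong to a
geometric sequence in $(0,1]$. Multiplying by $r^2$ and summing therefore gives
\begin{equation}\label{eq:visit}
\sum_{I\in\mathcal I_0\text{ visited}}a_I^2|I|\leq C\sum_rn_rr^3
\leq C\int_0^T\min\{|e|,1\}^2(1+|e|+|\mu|)\,dt\leq CJ_T.
\end{equation}

\emph{Averaging.}
Let $\mathcal G_I$ be the event that $I$ is visited or (\ref{eq:guess}) holds,
and let $S\triangleq\sum_{I\in\mathcal I_0}a_I^2|I|\mathbf 1_{\mathcal G_I}$.
By (\ref{eq:guess}), (\ref{eq:visit}), and disjointness of the intervals,
$J_T\geq c\varepsilon^2S$. Fix the signs outside $\mathcal I_0$. Reversal of a
sign preserves probability, so $\Pr(\mathcal G_I)\geq\Pr(\mathcal A_I)/2$, and
the mean of $S$ is at least $W/4$. Since $S\leq W$, the event $S\geq W/8$ has
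probability at least $1/7$. This proves the first claim. For a Borel
controller, $J_\infty$ is a measurable function of $\sigma$, and
$\Pr(J_\infty\geq c\varepsilon^2W)\geq1/7$. Letting $W\to\infty$ gives
$\Pr(J_\infty=\infty)\geq1/7$.
\end{IEEEproof}

In the following, $\chi$ denotes a smooth radial function with values in
$[0,1]$ that equals one on $B(0,1/2)$ and vanishes outside $B(0,1)$.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{a:speed} hold and let $T\geq\tau+1$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1]$,
$\mathcal R_T\geq c\varepsilon^2\delta^{2s}
\meas\{t\in[\tau,T-1]\mid\rho(t)\geq\delta\}$.
\item[(b)] If $s$ is not an integer, then
$\mathcal R_T\geq c\varepsilon^2\int_\tau^{T-1}\rho^{2s}dt$. If, in addition,
$\int_\tau^\infty\rho^{2s}dt=\infty$, then every Borel controller with delay
$\tau$ has infinite cost for some $f\in\F_\varepsilon$.
\end{enumerate}
\end{thm}

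\begin{IEEEproof}
In both parts, Lemma~\ref{lem:flip} is applied with
\[
\phi_\sigma(x)=c_3\sum_{I\in\mathcal I}\sigma_Ir_I^s\,
\chi\Big(\frac{x-y_I}{r_I}\Big),\qquad a_I=c_3r_I^s,
\]
where $c_3\in(0,1]$ is small and each $\mathcal A_I$ is the whole sample space.

For (a), fix a dyadic length in $(\delta/(2+4\bar v),\delta/(1+2\bar v)]$. Let
$\mathcal I$ consist of the dyadic intervals of this length that meet the set
in (a). They are admissible because $\rho$ is $2\bar v$-Lipschitz. The supports
of the summands are disjoint by (\ref{eq:sep}), so $\|\phi_\sigma\|_s\leq1$.
The resulting $W$ gives (a).

For (b), let $\mathcal I$ consist of the maximal admissible intervals. They are
disjoint and cover $\{\rho>0\}$. Each of them has length one or has an
inadmissible parent, so $\rho\leq(2+4\bar v)|I|$ on $I$. Hence, the sum of
$a_I^2|I|$ over $I\subset[0,T]$ is at least $c\int_\tau^{T-1}\rho^{2s}dt$, and
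it is approached by finite subfamilies. It remains to bound
$\|\phi_\sigma\|_s$. By (\ref{eq:sep}), the terms of a fixed radius $r$
contribute at most $Cc_3r^{s-i}$ to a derivative of order $i$. These bounds are
summable over the radii for $i\leq\ell$. Since $0<s-\ell<1$, the increment of a
derivative of order $\ell$ between $x$ and $x'$ is at most
\[
Cc_3\sum_r\min\{r^{s-\ell},|x-x'|r^{s-\ell-1}\}\leq Cc_3|x-x'|^{s-\ell}.
\]
Thus, $\|\phi_\sigma\|_s\leq1$ for small $c_3$.
\end{IEEEproof}

\section{Quasi-periodic trajectories}

Let $d\geq2$, let $\Psi:\R^d/\mathbb Z^d\to\R^n$ be a smooth embedding, and let
\begin{equation}\label{eq:qp}
x_d(t)=\Psi(\omega t),\qquad\omega=(1,\varpi),\qquad
\dist(k\varpi,\mathbb Z^{d-1})\geq ck^{-1/(d-1)}\quad(k=1,2,\ldots).
\end{equation}
Vectors $\varpi\in\R^{d-1}$ with this property are called badly approximable.
They exist in every dimension, and the entries of $\omega$ are then rationally
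independent \cite{Schmidt}. Any system in Remark~\ref{rem:class} may be used in
the following theorem; the simplest has $\bar f=0$ and $g$ equal to the
identity.

\begin{thm}\label{thm:sharp}
Let $x_d$ satisfy (\ref{eq:qp}), let $\F_\varepsilon$ be as in
Remark~\ref{rem:class}, and let $s\geq1$, $\tau>0$, and $e(0)=0$. Let
$\varepsilon>0$ be arbitrary if $g$ is constant, and sufficiently small
otherwise.
\begin{enumerate}
\item[(a)] If $s>(d-1)/2$, then a single controller with delay $\tau$ achieves
$J_\infty\leq C\varepsilon^2$ for all $f\in\F_\varepsilon$.
\item[(b)] If $s\leq(d-1)/2$, then $\mathcal R_T\to\infty$, and every Borel
controller with delay $\tau$ has $J_\infty=\infty$ for some
$f\in\F_\varepsilon$.
\item[(c)] With $\kappa=d-1$ and $T$ sufficiently large,
$\mathcal R_T\leq C\varepsilon^2\psi(T)$. Also,
$\mathcal R_T\geq c\varepsilon^2\psi(T)$, except possibly when $s$ is an
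integer equal to $(d-1)/2$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The image of the constant vector field $\omega$ under $\Psi$ has no zero and
extends smoothly to $\R^n$. Lemma~\ref{lem:dim}(a) and Theorem~\ref{thm:upper},
with $\nu_k=0$, give (a) and the upper bound in (c).

For the lower bounds, it may be assumed that $\tau\leq1/2$. Write $t-t'=k+a$,
where $k$ is an integer and $|a|\leq1/2$. The distance between $\omega t$ and
$\omega t'$ on the torus is at least
\[
\max\{|a|,\ \dist(k\varpi,\mathbb Z^\kappa)-|\varpi||a|\}
\geq c\big(|a|+\dist(k\varpi,\mathbb Z^\kappa)\big).
\]
Since $\Psi$ is bi-Lipschitz, Assumption~\ref{a:speed} holds and
$\rho(t)\geq c(1+t)^{-1/\kappa}$. Theorem~\ref{thm:lower}(a), with
$\delta=cT^{-1/\kappa}$, gives
$\mathcal R_T\geq c\varepsilon^2T^{1-2s/\kappa}$ for $T\geq\tau+2$. Since
$\mathcal R_T$ is nondecreasing, it also gives
$\mathcal R_T\geq c\varepsilon^2$. If $s=\kappa/2$ is not an integer,
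Theorem~\ref{thm:lower}(b) gives the logarithmic bound and (b). This completes
the proof of (c).

Since $\|\phi\|_s\leq C\|\phi\|_{\kappa/2}$ for $s\leq\kappa/2$, it remains to
prove (b) when $s=\kappa/2$ is an integer. The sum used in
Theorem~\ref{thm:lower}(b) need not have a finite norm in this case. It is
replaced by a stopped sum of logarithmic bumps of Moser type \cite{Moser}. A
corresponding divergence for planar Lipschitz regression is proved in
\cite{DMM}.

\emph{Step 1: logarithmic bumps.}
Let $\pi$ be a smooth extension of $\Psi^{-1}$ to a neighborhood of the
embedded torus, and let $\Pi:\R^d\to\R^\kappa$ be a linear map with kernel
$\R\omega$. For a short admissible interval $I$ and $x\in B_I$, let
$w_I(x)\triangleq\Pi(\pi(x)-\pi(y_I))$, where the small difference is lifted to
$\R^d$. The derivatives of $w_I$ are bounded uniformly in $I$, and
$w_I(x_d(t))=0$ on $I'$. For an integer $N\geq1$ and a small $c_4\in(0,1]$,
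define
\[
\Phi_I(x)\triangleq\frac{\zeta r_I^s}{N}\,
\chi\Big(\frac{2(x-y_I)}{r_I}\Big)
\sum_{i=1}^N\chi\Big(\frac{2^iw_I(x)}{r_I}\Big),\qquad
\zeta\triangleq c_42^{-sN}.
\]
Then $0\leq\Phi_I\leq\zeta r_I^s$, and $\Phi_I(x_d(t))=\zeta r_I^s$ on $I'$.
Let $\mathcal D\phi$ denote the vector of all partial derivatives of $\phi$ of
order at most $s$. The bump is supported in $B(y_I,r_I/2)$, where, for small
$c_4$,
\[
|\mathcal D\Phi_I|\leq\frac{C\zeta}{N}\sum_{i=1}^N2^{is}
\mathbf 1_{\{|w_I|\leq2^{-i}r_I\}}\leq1.
\]
Let $\mathsf m$ be the image under $\Psi$ of the uniform probability measure.
The sets $B_I\cap\{|w_I|\leq2^{-i}r_I\}$ are nested and have
$\mathsf m$-measure at most $Cr_I(2^{-i}r_I)^\kappa$. Since a geometric sum is
comparable to its largest term and $\kappa=2s$,
\begin{equation}\label{eq:energy}
\int|\mathcal D\Phi_I|^2d\mathsf m
\leq\frac{C\zeta^2}{N^2}\sum_{i=1}^N4^{is}2^{-i\kappa}r_I^d
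=\frac{C\zeta^2r_I^d}{N}.
\end{equation}

\emph{Step 2: generations.}
Let $N_1,N_2,\ldots$ list each positive integer $N$ exactly
$\lceil4^{sN}/N\rceil$ times, and let $\zeta_l\triangleq c_42^{-sN_l}$. Then
\begin{equation}\label{eq:series}
\sum_l\zeta_l^2=\infty,\qquad\sum_l\zeta_l^2/N_l\leq Cc_4^2.
\end{equation}
Large integers $T_l\geq2T_{l-1}$ are selected below. Generation $l$ consists of
the dyadic intervals of a common length $\delta_l$ that partition
$\tau+[T_l,2T_l)$, and its bumps use $N=N_l$. By the lower bound on $\rho$, the
intervals can be taken admissible with $\delta_l$ comparable to
$T_l^{-1/\kappa}$. Their common radius is denoted by $r_l$, and their number is
$T_l/\delta_l\leq Cr_l^{-d}$. Let $S_l$ be the sum of $|\mathcal D\Phi_I|^2$
over the first $l$ generations. By (\ref{eq:energy}) and (\ref{eq:series}),
$c_4$ can be fixed, independently of the $T_l$, so that
$\int S_l\,d\mathsf m\leq1/4$ for all $l$.

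Starting from $\phi_0=0$, define
\[
\phi_l\triangleq\phi_{l-1}+\sum_{I\text{ in generation }l}
\sigma_I\mathbf 1_{\mathcal A_I}\Phi_I,\qquad
\mathcal A_I\triangleq\{|\mathcal D\phi_{l-1}(y_I)|\leq1\}.
\]
Once the earlier generations are fixed, $T_l$ is selected so large that
\begin{enumerate}
\item[1)] for each of the finitely many possible $\phi_{l-1}$, the function
$\mathcal D\phi_{l-1}$ varies by at most one on every ball of radius $r_l$;
\item[2)] the average of $S_{l-1}(y_I)$ over generation $l$ is at most $1/2$;
\item[3)] $r_l\leq\zeta_{l-1}r_{l-1}/4$, if $l\geq2$.
\end{enumerate}
Condition 2) can be met because $S_{l-1}$ is continuous, the linear flow on the
torus is uniquely ergodic, and $\delta_l\to0$ as $T_l\to\infty$.

\emph{Step 3: application of Lemma~\ref{lem:flip}.}
The supports within a generation are disjoint. Where a new bump is added,
condition 1) gives $|\mathcal D\phi_l|\leq3$, and elsewhere
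$\mathcal D\phi_l=\mathcal D\phi_{l-1}$. Hence, $|\mathcal D\phi_l|\leq3$ for
all $l$. By 3), the sequence converges uniformly in $x$ and $\sigma$, and
$\phi_\sigma\triangleq\lim\phi_l/(3\sqrt n)$ satisfies
$\|\phi_\sigma\|_s\leq1$.

Reversing a sign $\sigma_I$ in generation $l$ changes $\phi_l$ only on
$B(y_I,r_l/2)$. A later bump is affected only if its center lies in the closed
region already affected. Thus, generation $l'$ enlarges the radius of this
region by at most $r_{l'}/2$. By 3), $\sum_{l'>l}r_{l'}\leq\zeta_lr_l/3$, so
all changes remain inside $B_I$. Also by 3), the later generations have total
magnitude at most $\zeta_lr_l^s/3$. Consequently, (i) and (ii) of
Lemma~\ref{lem:flip} hold with $a_I=\zeta_lr_l^s/(3\sqrt n)$.

Each $\mathcal A_I$ depends only on earlier generations, so the random
variables $\sigma_I\mathbf 1_{\mathcal A_I}$ are orthogonal. Chebyshev's
inequality gives $1-\Pr(\mathcal A_I)\leq S_{l-1}(y_I)$. By 2), the average of
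$\Pr(\mathcal A_I)$ over each generation is at least $1/2$. Hence, the union of
the first $M$ generations is a valid family $\mathcal I_0$, with
\[
W\geq c\sum_{l\leq M}\zeta_l^2r_l^{2s}T_l\geq c\sum_{l\leq M}\zeta_l^2.
\]
This is unbounded by (\ref{eq:series}), and Lemma~\ref{lem:flip} gives (b).
\end{IEEEproof}

\section{Conclusion}

An extrapolation inequality is developed to analyze infinite-horizon optimal
tracking with an unknown H\"older drift and delayed measurements. Under the
hypotheses of Theorem~\ref{thm:upper}, planning with any model that reproduces
the recorded data yields asymptotic tracking without excitation, and the cost
is finite when $2s>\kappa$. For badly approximable quasi-periodic trajectories
and the class in (\ref{eq:class}), this condition is also necessary. Below the
threshold, probing cannot improve the order of the minimax cost.

The results concern the information needed for control. The controller retains
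a growing record, and the computational effort required to fit and to plan is
not bounded here. The guarantees apply to the realized trajectory and its cost;
convergence of the model or of a feedback policy at unvisited states is not
claimed. When $s=(d-1)/2$ is an integer, the minimax cost is shown to diverge
at most logarithmically, but its exact order is not determined. A global result
for large uncertainty with both state-dependent control effectiveness and
unbounded inputs also remains open.

\end{document}
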